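\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\RD}{R_{\mathcal D}}
\newcommand{\WRC}{\mathrm{WRC}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof of the Oracle Inequalities for\\ Weak Robust Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak Robust Compatibility (WRC) measures how much the cost of a counterfactual explanation varies between nearby instances. The main theorem of Xu and Wu says that, under low noise and smooth boundaries, a classifier with small excess risk has nearly the same expected WRC as the Bayes classifier. We give a self-contained proof of about one page. Its central step is to average a binomial identity over the cube, and its deepest tool is Taylor's formula in one variable. One inequality with explicit constants covers both finitely and infinitely smooth boundaries. A separate example shows that the exponent obtained cannot be improved.
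\end{abstract}

\section{Introduction}
A person who receives an automated decision may ask what would have changed it. The answer is useful only if it does not depend too much on accidents of the input or of the training sample.

\textbf{Counterfactual Explanation.}
A counterfactual for an instance is a nearest instance with the opposite prediction \cite{wachter}. Its position can jump when the instance moves slightly. Xu and Wu \cite{xuwu} therefore track only the distance to it, which they call the explanatory strength. They define WRC as the weighted local variation of this distance.

\textbf{Oracle Inequalities.}
Their main theorem concerns boundaries that are graphs of $\gamma$-smooth functions of $l$ variables. Under Tsybakov's noise condition, excess risk $\varepsilon$ forces the expected WRC to lie within $\mathcal O(\varepsilon^{\kappa\gamma/(\gamma+l)})$ of its value at the Bayes classifier. Their second theorem gives $\mathcal O(\varepsilon^\kappa(\log 1/\varepsilon)^{2l})$ for infinitely smooth boundaries. The difficulty is that risk controls the \emph{average} gap between two boundaries, while explanatory strength is sensitive to the \emph{largest} gap.

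\textbf{Contributions.}
\begin{itemize}
\item We pass from the average gap to the largest gap by integrating one finite difference. The argument needs no interpolation theorem, Markov or Nikol'skii inequality, compactness argument, or estimate of intermediate derivatives. It never locates a counterfactual.
\item Both oracle inequalities, stated in Section \ref{sec:main}, follow by substitution in the single estimate \eqref{eq:master}. The constants are explicit and no confidence is lost. Appendix \ref{app:proof} contains the entire proof.
\item In Section \ref{sec:ex} we show that the exponent is optimal, and that the readings we give to two ambiguous assumptions of \cite{xuwu} are needed. The proof does not use these examples.
\end{itemize}

\section{Related works}
Xu and Wu \cite{xuwu} introduced WRC and stated Theorems \ref{thm1}--\ref{thm3} below in $\mathcal O$-form. They defer the proofs to a supplement that is not part of the arXiv text. We have not seen that supplement, and we know of no other proof. Our comparison is therefore with the published ways of carrying out the difficult step.

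That step is an inequality of Gagliardo--Nirenberg type \cite{nirenberg}. Wang \cite{wang09,wang11} proved and used such inequalities for smooth classification boundaries in active learning, with separate lemmas for finite and infinite smoothness. This is the closest earlier work. Another standard route combines Taylor approximation with a comparison of the supremum and $L^1$ norms of polynomials. For a fixed degree, compactness gives this comparison with an unspecified constant. Infinite smoothness calls for its growth in the degree, which is Nikol'skii's inequality. Ditzian and Prymak \cite[Theorem 4.4]{dp} obtain the correct order on the cube from results on orthogonal polynomials. Our Lemma \ref{lem:avg} replaces these tools with one computation.

The ingredients of that computation are not new. Averaging finite differences is classical in approximation theory \cite{dl}. \v{S}palek \cite{spalek}, extending ideas of Buhrman and Szegedy, used the fact that nodes at the perfect squares carry bounded binomial weights to study the approximate degree of OR. We borrow that device. The passage from excess risk to disagreement probability is the standard argument of Tsybakov \cite{tsybakov}, and Lemma \ref{lem:geo} is the familiar stability of distance functions in the Hausdorff metric. Our contribution is their combination, and we prove each step in full.

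\section{Preliminaries}
\subsection{Learning Theory}
Let $l\ge1$, $Q=[0,1]^l$ and $\X=Q\times[0,1]$. Points of $\X$ are written $x=(z,s)$. The distribution $\mathcal D$ of $(X,Y)\in\X\times\{-1,1\}$ has a marginal density $p$ with $0<a\le p\le b$. Put $\eta(x)=\Pr(Y=1\mid X=x)$ and $\RD(h)=\Pr(h(X)\ne Y)$. A Bayes classifier $h^*$ predicts a most likely label at almost every point. Conditioning on $X$ gives
\begin{equation}\label{eq:excess}
\RD(h)-\RD(h^*)=\mathbb E\big[\,|2\eta(X)-1|\,\mathbb I(h(X)\ne h^*(X))\big].
\end{equation}
We write $h_T$ for the hypothesis learned from $T$ independent samples.

\subsection{Counterfactual Explanations}
As in \cite{xuwu}, $d$ is any metric on $\X$ comparable to the Euclidean distance $|x-y|$:
\[
C_L\,d(x,y)\le |x-y|\le C_U\,d(x,y),\qquad 0<C_L\le C_U .
\]
The counterfactual explanation generation algorithm (CEGA) $\mathcal C$ induced by $d$ seeks a nearest point with the opposite prediction. Its explanatory strength is
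\[
\rho_h(x)=\inf\{d(x,y):h(y)\ne h(x)\}.
\]
This equals $d(x,\mathcal C(h,x))$ whenever a nearest point exists.

\section{Weak Robust Compatibility}
Fix a radius $r>0$ and a positive decreasing function $\varphi$ on $[0,\infty)$.

\begin{definition}[WRC \cite{xuwu}]
For a classifier $h$ and $x\in\X$, let
\[
\WRC_x^\varphi(\mathcal C,h)=\int_{\X\cap B(x,r)}|\rho_h(x)-\rho_h(y)|\,\varphi(d(x,y))\,dy,
\qquad W(h)=\mathbb E_x\big[\WRC_x^\varphi(\mathcal C,h)\big].
\]
\end{definition}

The weight enters our bounds only through
\[
M=\sup_{x\in\X}\int_{\X\cap B(x,r)}\varphi(d(x,y))\,dy\le\varphi(0).
\]
Since $l+1\ge2$, the supremum is also finite for the weight $\varphi(t)=1/t$ mentioned in \cite{xuwu}, so the theorems cover that weight too.

\section{Oracle Inequalities and PAC WRC-Approximability}\label{sec:main}
\subsection{PAC WRC-Approximability}
Fix a family of distributions. A class $\Hyp$ is PAC learnable if some algorithm achieves excess risk at most $\varepsilon$ with probability at least $1-\delta$, for every distribution in the family, once $T$ exceeds a polynomial in $1/\varepsilon$ and $1/\delta$.

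\begin{definition}[PAC WRC-Approximable \cite{xuwu}]
The class $\Hyp$ is PAC WRC-Approximable if the same holds with $|W(h_T)-W(h^*)|$ in place of the excess risk.
\end{definition}

\subsection{Assumptions}\label{sec:ass}
\textbf{Low Noise Condition.}
There are $c>0$, $0<\alpha\le\infty$ and $t_0>0$ such that
\begin{equation}\label{eq:noise}
\Pr\big(|\eta(X)-1/2|\le\tau\big)\le c\,\tau^{\alpha}\qquad(0<\tau\le t_0).
\end{equation}
We may assume $t_0\le1/2$. Put
\[
\kappa=\frac{\alpha}{1+\alpha},\qquad A=\frac1a\Big(c+\frac1{2t_0}\Big).
\]
For $\alpha=\infty$, read $\tau^\alpha=0$ and $\kappa=1$.

\textbf{Smoothness.}
For $\gamma>0$, $m=\lceil\gamma\rceil$ and $f:Q\to\mathbb R$, let
\[
\|f\|_{C^\gamma}=\max_{|\mathbf k|<m}\|\partial^{\mathbf k}f\|_\infty
+\max_{|\mathbf k|=m-1}\ \sup_{z\ne z'}\frac{|\partial^{\mathbf k}f(z)-\partial^{\mathbf k}f(z')|}{|z-z'|^{\gamma-m+1}}.
\]
The class $\Hyp_\gamma$ consists of the classifiers $h$ whose classification boundary is the graph of some $f:Q\to[0,1]$ with $\|f\|_{C^\gamma}\le R$. That is, the closures of $\{h=1\}$ and $\{h=-1\}$ are
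\[
\X_f^+=\{(z,s)\in\X:s\ge f(z)\},\qquad \X_f^-=\{(z,s)\in\X:s\le f(z)\}.
\]
Remark \ref{rem:orient} treats exchanged labels. Put $\Hyp_\infty=\bigcap_{\gamma>0}\Hyp_\gamma$. The Bayes classifier $h^*$ belongs to the class in use, and $f^*$ denotes its boundary.

\begin{remark}
These are the assumptions of \cite{xuwu}, with three points made precise. There, the exponent in \eqref{eq:noise} is misprinted as $-\alpha$, the symbol $\kappa$ is left undefined, and $h^*$ is described both as the minimizer of risk in the class and as the Bayes classifier. Section \ref{sec:ex} shows that the theorem is false with the exponent $-\alpha$, with any larger $\kappa$, or for a minimizer that need not be Bayes.
\end{remark}

\subsection{Theoretical Results}
Throughout, the assumptions of Section \ref{sec:ass} hold, $\mathcal C$ is induced by $d$, and $0<\varepsilon,\delta<1$. The proofs are in Appendix \ref{app:proof}. The first statement is the main theorem of \cite{xuwu}, with an explicit constant.

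\begin{theorem}\label{thm1}
Let $\Hyp=\Hyp_\gamma$. Every $h\in\Hyp$ with $\RD(h)-\RD(h^*)\le\varepsilon$ satisfies
\[
|W(h)-W(h^*)|\le\frac{8M}{C_L}\big(A\lceil\gamma\rceil^{2l}+2Rl^\gamma\big)\,\varepsilon^{\kappa\gamma/(\gamma+l)}.
\]
In particular, if $h_T$ has excess risk below $\varepsilon$ with probability at least $1-\delta/4$, then it satisfies this bound with probability at least $1-\delta/4\ge1-\delta$.
\end{theorem}

For infinitely smooth boundaries, the loss in the exponent becomes a logarithm.

\begin{theorem}\label{thm2}
Let $\Hyp=\Hyp_\infty$. Every $h\in\Hyp$ with $\RD(h)-\RD(h^*)\le\varepsilon$ satisfies
\[
|W(h)-W(h^*)|\le\frac{8M}{C_L}\big(A(el)^l+2R\big)\,\varepsilon^\kappa\,\lceil\log(1/\varepsilon)\rceil^{2l}.
\]
The consequence for $h_T$ is the same as in Theorem \ref{thm1}.
\end{theorem}

Guarantees on sample size therefore transfer from risk to WRC.

\begin{theorem}\label{thm3}
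Consider a family of distributions that satisfy the assumptions with common constants. If $\Hyp_\gamma$ (or $\Hyp_\infty$) is PAC learnable, then it is PAC WRC-Approximable.
\end{theorem}

\textbf{Idea of the Proof.}
Along a short segment, a smooth function is nearly a polynomial. Its value at one end is thus nearly a fixed linear combination of its values at a few other points. Averaging over the far end of the segment turns those values into integrals. Spacing the points like $1,4,9,\dots$ keeps every coefficient at most $2$ in absolute value, whatever the degree. This is why infinite smoothness needs no further argument.

\section{Examples}\label{sec:ex}
The following statements are proved in Appendix \ref{app:ex}.

\begin{proposition}\label{prop:sharp}
For every $l$, $\gamma$ and $\alpha$, there is a fixed problem satisfying the assumptions, with the Euclidean metric, for which the bound of Theorem \ref{thm1} cannot be replaced by $o(\varepsilon^{\kappa\gamma/(\gamma+l)})$.
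\end{proposition}

\begin{proposition}\label{prop:read}
No bound $\mathcal O(\varepsilon^\beta)$ with $\beta>0$ holds in general if either (i) $\tau^\alpha$ is replaced by $\tau^{-\alpha}$ in \eqref{eq:noise}, or (ii) $h^*$ is only assumed to minimize the risk in $\Hyp_\gamma$, even when the minimizing boundary is unique.
\end{proposition}

\section{Conclusion}
The oracle inequalities for WRC rest on three comparisons. Excess risk controls the volume between two boundaries, this volume controls their largest vertical gap, and this gap controls explanatory strength. Only the second comparison uses smoothness, and one averaged finite difference proves it for all orders.

\textbf{Open Problems.}
Remark \ref{rem:log} slightly improves the logarithm in Theorem \ref{thm2}. We do not know whether the improved rate is optimal for WRC. We also leave open the question in \cite{xuwu} about boundaries that are not graphs.

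\appendix
\section{Proofs of Theorems \ref{thm1}--\ref{thm3}}\label{app:proof}

\begin{lemma}\label{lem:geo}
If $h$ has boundary $f$, then $|W(h)-W(h^*)|\le 2M\|f-f^*\|_\infty/C_L$.
\end{lemma}

\begin{proof}
Put $\Delta=\|f-f^*\|_\infty/C_L$. A point is at distance zero from its own class, so
\[
\rho_h(x)=\max\{d(x,\X_f^+),\,d(x,\X_f^-)\}.
\]
Moving vertically shows that each of $\X_f^+$ and $\X_{f^*}^+$ lies within $d$-distance $\Delta$ of the other. The same holds for $\X_f^-$ and $\X_{f^*}^-$. Hence $|\rho_h-\rho_{h^*}|\le\Delta$ everywhere. So $|\rho_h(x)-\rho_h(y)|$ changes by at most $2\Delta$ when $h$ is replaced by $h^*$. Now integrate.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\gamma>0$, $m=\lceil\gamma\rceil$ and $0<t\le1$. Every $u:Q\to\mathbb R$ with $\|u\|_{C^\gamma}<\infty$ satisfies
\[
\|u\|_\infty\le 4\,(m^2/t)^l\,\|u\|_{L^1}+4\,(lt)^\gamma\,\|u\|_{C^\gamma}.
\]
\end{lemma}

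\begin{proof}
Fix $z,y\in Q$. Let $g(\xi)=u(z+\xi t(y-z))$ for $0\le\xi\le1$, and let $P$ be the Taylor polynomial of $g$ at $0$ of degree $m-1$. The vector $t(y-z)$ has $\ell_1$-norm at most $lt$, so the chain rule gives $|g^{(m-1)}(\xi)-g^{(m-1)}(0)|\le(lt)^\gamma\|u\|_{C^\gamma}$. By Taylor's formula,
\[
|g-P|\le E:=\frac{(lt)^\gamma\|u\|_{C^\gamma}}{(m-1)!}\qquad\text{on }[0,1].
\]
The polynomial $j\mapsto P(j^2/m^2)$ has degree less than $2m$, so its difference of order $2m$ vanishes:
\[
\sum_{j=-m}^{m}(-1)^j\binom{2m}{m+j}P(j^2/m^2)=0 .
\]
The binomial coefficient at $j=0$ is the largest. Therefore
\[
|u(z)|=|P(0)|\le2\sum_{j=1}^m|P(j^2/m^2)|
\le2\sum_{j=1}^m\Big|u\Big(z+\frac{tj^2}{m^2}(y-z)\Big)\Big|+2mE .
\]
Integrate the two ends over $y\in Q$. For $0<\lambda\le1$, the map $y\mapsto z+\lambda(y-z)$ sends $Q$ into $Q$ with Jacobian $\lambda^l$. So the $j$-th summand has integral at most $(m^2/t)^l\,j^{-2l}\,\|u\|_{L^1}$. Finally, $\sum_j j^{-2l}<2$ and $m\le2\,(m-1)!$.
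\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Let $f$ be the boundary of $h$. The two classifiers disagree between their graphs. By \eqref{eq:excess} and \eqref{eq:noise} with $\tau=t_0\varepsilon^{1-\kappa}$, splitting according to whether $|\eta-1/2|\le\tau$,
\begin{equation}\label{eq:L1}
a\|f-f^*\|_{L^1}\le\Pr(h\ne h^*)\le c\,\tau^\alpha+\frac{\varepsilon}{2\tau}\le aA\,\varepsilon^\kappa .
\end{equation}
Also $\|f-f^*\|_{C^\gamma}\le2R$. The two lemmas now give, for every $0<t\le1$,
\begin{equation}\label{eq:master}
|W(h)-W(h^*)|\le\frac{8M}{C_L}\Big(A\lceil\gamma\rceil^{2l}\,t^{-l}\varepsilon^\kappa+2R\,(lt)^\gamma\Big).
\end{equation}
For Theorem \ref{thm1}, take $t=\varepsilon^{\kappa/(\gamma+l)}$. For Theorem \ref{thm2}, every $\gamma$ is allowed. Take $\gamma=\log(1/\varepsilon)$ and $t=1/(el)$, so that $(lt)^\gamma=\varepsilon\le\varepsilon^\kappa$.
\end{proof}

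\begin{proof}[Proof of Theorem \ref{thm3}]
Theorem \ref{thm1} gives a bound $C\varepsilon^\beta$ with $C\ge1$ and $\beta>0$ common to the family. For $\Hyp_\infty\subset\Hyp_1$, use $\gamma=1$. Run the learner with accuracy $(\varepsilon/C)^{1/\beta}$. The sample size remains polynomially bounded.
\end{proof}

\begin{remark}\label{rem:log}
For $\Hyp_\infty$ and small $\varepsilon$, one can keep the term $2mE$ in the proof of Lemma \ref{lem:avg} and take $t=1$, $\gamma=m=\lceil2\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$. Then $2mE\le4Rml^m/(m-1)!=\varepsilon^{2+o(1)}$. This improves Theorem \ref{thm2} to $\mathcal O\big(\varepsilon^\kappa(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{2l}\big)$.
\end{remark}

\begin{remark}\label{rem:orient}
Suppose the class also contains the classifiers with labels exchanged, and $h^*$ is not almost everywhere constant. Then $v=\int_Q\min(f^*,1-f^*)>0$. A classifier oriented oppositely to $h^*$ disagrees with it on volume $1-\|f-f^*\|_{L^1}\ge v$. The last two inequalities in \eqref{eq:L1} then give $\|f-f^*\|_{L^1}\le1\le A\varepsilon^\kappa/v$. Since $W(-h)=W(h)$, Theorems \ref{thm1} and \ref{thm2} hold with $A/v$ in place of $A$.
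\end{remark}

\section{Verification of the Examples}\label{app:ex}
Here $d$ is Euclidean, so $\rho_h$ is the distance to the boundary graph. We take $r=l+1$, which exceeds the diameter of $\X$, and $R$ sufficiently large.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We add a small bump at the highest corner $q=(0,1/2)$ of a tilted boundary. Fix a smooth $\psi:\mathbb R^l\to[0,1]$ supported in $[-1,1]^l$ with $\psi(0)=1$. For small $w>0$, put
\[
f^*(z)=\frac12-\frac{z_1+\dots+z_l}{4l},\qquad f_w(z)=f^*(z)+w^\gamma\psi(z/w).
\]
The norms $\|f_w\|_{C^\gamma}$ are bounded uniformly in $w$. Let $h_w$ have boundary $f_w$, and write $\rho_w=\rho_{h_w}$ and $\rho=\rho_{h^*}$.

\emph{The change in WRC.} The graph of $f^*$ is a convex set. The points whose nearest point on it is $q$ form the set
\[
V=\{(z,s)\in\X: z_i\le(s-1/2)/(4l)\text{ for all }i\},
\]
which has positive volume. For $y=(z,s)\in V$ we have $\rho(y)=|y-q|\le\frac54(s-\frac12)\le\frac58$. Thus, for fixed $y\in V\setminus\{q\}$ and all small $w$,
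\[
\rho_w(y)\le|y-(0,\tfrac12+w^\gamma)|\le\rho(y)-w^\gamma/2 .
\]
For fixed $y\notin V$ we have $|y-q|>\rho(y)$. The two graphs agree outside a ball that shrinks to $q$, so $\rho_w(y)=\rho(y)$ for all small $w$.

The set $S=\{\rho>5/8\}$ is disjoint from $V$. It has positive volume because $\rho(1,\dots,1)\ge3/\sqrt{17}>5/8$. Define
\[
D_w(x,y)=w^{-\gamma}\big(|\rho_w(x)-\rho_w(y)|-|\rho(x)-\rho(y)|\big).
\]
The proof of Lemma \ref{lem:geo} gives $|D_w|\le2$. For $x\in S$ and $y\ne q$, the preceding paragraph gives $\liminf_{w\to0}D_w(x,y)\ge\frac12\mathbb I(y\in V)$. Choose the density $p=a+(1-a)\mathbb I_S/\vol(S)$. By Fatou's lemma,
\[
\liminf_{w\to0}\frac{W(h_w)-W(h^*)}{w^\gamma}\ge\frac{1-a}2\,\varphi(r)\vol(V)-2a\varphi(0).
\]
Fix $a>0$ so small that the right side is positive.

\emph{The excess risk.} Let $N(z,s)=\max\{z_1,\dots,z_l,|s-f^*(z)|^{1/\gamma}\}\le1$, so that $\vol\{N\le w\}\le2w^{\gamma+l}$ for every $w>0$. Define $\eta$ by $2\eta-1=h^*N^{(\gamma+l)/\alpha}$, read as $2\eta-1=h^*$ if $\alpha=\infty$. Then $h^*$ is Bayes. Condition \eqref{eq:noise} holds with $t_0=1/4$: the probability in it is at most $2b(2\tau)^\alpha$ for finite $\alpha$, and is zero for $\alpha=\infty$. Up to a null set, $\{h_w\ne h^*\}\subset\{N\le w\}$. By \eqref{eq:excess}, the excess risk of $h_w$ is at most $\varepsilon_w=2bw^{(\gamma+l)/\kappa}$. Since $w^\gamma$ is a constant multiple of $\varepsilon_w^{\kappa\gamma/(\gamma+l)}$, the claim follows.
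\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:read}]
Take $p\equiv1$. Let $h_\theta$ have the constant boundary $\theta\in(0,1)$, so its strength is $|s-\theta|$. The function $F(\theta)=W(h_\theta)$ is continuous. Moreover $F(0+)>F(1/2)$, because $\big||s-\frac12|-|s'-\frac12|\big|\le|s-s'|$, strictly when $s$ and $s'$ lie on opposite sides of $\frac12$. Choose a value strictly between $F(1/2)$ and $F(0+)$, and let $\theta^*$ be the last point of $(0,1/2)$ where $F$ takes it. Then $F\ne F(\theta^*)$ on $(\theta^*,1/2]$.

(i) The choice $\eta\equiv1/2$ satisfies the altered condition with $c=1$. Every $h_\theta$ has excess risk zero, yet $F$ is not constant.

(ii) Choose $1/2=\theta_1>\theta_2>\cdots$ tending to $\theta^*$. Let the label be a function of $s$, equal to $-1$ below $\theta^*$ and to $1$ above $1/2$. Split each interval $(\theta_{n+1},\theta_n)$ into a lower part labelled $1$ and an upper part labelled $-1$, with the lower part longer by $e_n>0$. The labels are deterministic, so \eqref{eq:noise} holds for every $\alpha$ with $t_0=1/4$.

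The function $G(\theta)=\RD(h_\theta)$, extended continuously to $[0,1]$, is a primitive of the label. Its unique minimum is therefore at $\theta^*$. A boundary $f$ has risk $\int_QG(f(z))\,dz$, so $f\equiv\theta^*$ is the unique minimizing boundary. The excess risk of $h_{\theta_n}$ is $\sum_{i\ge n}e_i$. If the $e_i$ decrease fast enough, this is below $\exp(-1/|F(\theta_n)-F(\theta^*)|)$ for every $n$, which excludes every bound $\mathcal O(\varepsilon^\beta)$.
\end{proof}

\end{document}
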